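\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\def\wt{\widetilde}
\def\CC{\mathbb C}
\def\cO{\mathcal O}
\def\cX{\mathcal X}
\def\eps{\varepsilon}
\def\trans{^{\rm T}}

\begin{document}

\begin{center}
{\Large\bf Identifiability of mean residual life from finite follow-up in transformation models with an unknown link}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A study that stops at a finite time reveals the hazard only up to that time, whereas mean residual life depends on the whole tail. We ask when a regression structure closes this gap. In the model $m(t,X)=g\{a(t)+b(X)\}$, with the link, the baseline and the covariate effect all smooth and unknown, we show that an arbitrarily short follow-up identifies the mean residual life, apart from explicit exceptions. For a scalar index there are exactly two exceptional families. In the first, the covariate acts as a shift in age. The second consists of pairs of models, with baselines of the form $\log\sinh$ and $\log\cosh$, that have the same hazard and different life expectancies. With a linear predictor only the first family remains. The proof shows that a second solution must be algebraic over functions of one variable, and then determines its branch points. We also obtain a consistent estimator of life expectancy when the follow-up stays fixed.
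\end{abstract}

{\it Keywords:} Mean residual life, finite follow-up, identifiability, transformation model, differential algebra.

\section{Introduction}

One proposal for allocating scarce donor kidneys is to rank patients by the years of life that a transplant would add. This requires the mean residual life of a patient with given covariates, with and without treatment. A registry, however, follows patients for a bounded time, and many are still alive when it closes. Their remaining years contribute to the target and are never observed.

Regression models for mean residual life have a long history. Oakes and Dasu (1990) introduced the proportional model; Maguluri and Zhang (1994) and Chen and Cheng (2005) developed inference for it; Chen (2007) studied an additive model; and Sun and Zhang (2009) placed both in a transformation class with a known link. The last of these uses inverse probability of censoring weights, which require every lifetime to have some chance of being observed. When the tail is unobserved, Mansourvar et al.\ (2015) change the target to the restricted mean residual life. Zhao et al.\ (2020, 2023) let the mean residual life be an unspecified function of time and a few linear indices.

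Our question comes from the setting of Zhao et al.\ (2020), where follow-up ends at a finite time $\tau$ and the model contains the proportional and additive models. The two ends of this hierarchy behave differently. In the general model the mean residual life is not identified (Proposition \ref{pro:free}). The proportional model $m_0(t)\exp(\beta\trans x)$, on the other hand, has hazard $m_0'/m_0+\exp(-\beta\trans x)/m_0$, whose gradient in $x$ reveals both $\beta$ and $m_0$ when $\beta\ne0$. Is this due to the exponential link and the linear predictor, or is it enough that time and covariates act additively on {\it some} scale?

We answer this question completely for a scalar index. Additivity on an unknown scale is enough, except for two families. One, in which the covariate shifts age, is easy to foresee. The other is an explicit family of pairs with one special link and hyperbolic baselines. Most of the work lies in proving that there is no third family. The conclusion extends to an arbitrary smooth function of several covariates.

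The use of a separable covariate effect to recover an unobserved feature of a duration model goes back at least to Elbers and Ridder (1982), who recover a frailty distribution. Horowitz (2001) treats additive regression with an unknown link. There the data determine the regression function and the task is to recover its components, whereas here the regression function itself is in question. We know of no earlier identification result for mean residual life with an unknown link and finite follow-up, even for a linear predictor.

Section \ref{sec:model} sets up the model, and Section \ref{sec:exc} constructs the two exceptional families. Section \ref{sec:main} states the classification and its consequences. Examples follow in Section \ref{sec:ex} and a discussion in Section \ref{sec:disc}. All proofs are in the Supplement.

\section{Mean residual life under finite follow-up}\label{sec:model}

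Let $T$ be a lifetime and let $X$ be a covariate with compact support $\cX\subset\mathbb R^p$. We observe $X$, $Z=\min(T,C)$ and $\Delta=I(T\le C)$, where the censoring time satisfies $C\le\tau<\infty$. Write $S(t,x)$ for the conditional survival function and
\[
m(t,x)=E(T-t\mid T\ge t,X=x).
\]
In particular, $m(0,x)$ is the life expectancy. With subscripts denoting partial derivatives, the hazard is
\begin{equation}\label{eq:haz}
\lambda=(m_t+1)/m;
\end{equation}
see Hall and Wellner (1981). Under independent censoring, the data carry information about $T$ only through $\lambda$ on $[0,\tau]\times\cX$. We therefore call two positive functions on this set, continuously differentiable in $t$, {\it equivalent} if (\ref{eq:haz}) gives them the same hazard. The following fact is elementary.

\begin{Pro}\label{pro:free}
The functions equivalent to $m$ are the positive functions of the form $m(t,x)+f(x)/S(t,x)$. Each is the mean residual life on $[0,\tau]$ of some lifetime.
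\end{Pro}

In the index model of Zhao et al.\ (2020), the function $m(\tau,\cdot)$ can thus be replaced by any positive function of the indices without changing the law of the data. This does not affect the estimation of the indices, but it leaves life expectancy without an upper bound.

We study the model
\begin{equation}\label{eq:model}
m(t,x)=g\{a(t)+b(x)\},\qquad (t,x)\in[0,\tau]\times\cX .
\end{equation}
Call $m$ {\it admissible} if $m>0$, $\lambda\ge0$, and (\ref{eq:model}) holds for some $C^\infty$ functions $g$, $a$ and $b$ such that $g'$ and $\nabla b$ never vanish. Here $g$ is defined on an open interval containing the values of $a+b$. None of the three functions is known or assumed analytic, and no model is imposed on $m(t,x)$ for $t>\tau$. An admissible function is {\it identified} if no other admissible function is equivalent to it. Since $m_t\nabla b=a'\nabla_x m$, the function $m$ determines $a'$ up to a nonzero constant factor.

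\section{Two families that are not identified}\label{sec:exc}

\subsection{Age shifts}

We call $m$ an {\it age shift} if $a'$ is a nonzero constant. After rescaling, $m(t,x)=g\{t+b(x)\}$. A subject with covariate $x$ then behaves like a reference subject who is older by $b(x)$. The data reveal a bounded stretch of a single life table, and the life expectancy at the end of that stretch is free.

\subsection{Twins}

Let the covariate be a scalar $v$ in a compact interval $J$. Take real constants $k\ne0$ and $c\ne0$ and a smooth function $\psi(v)$. Put
\[
\chi(t)=ce^{-2kt},\qquad w(t,v)^2=1-2\psi(v)\chi(t)+\chi(t)^2,
\]
where $w$ is a continuous real root of either sign, and define
\begin{equation}\label{eq:twin}
m_-=\frac{w}{k(1-\chi-w)},\qquad m_+=\frac{w}{k(1+\chi-w)} .
\end{equation}
We call $m_-$ and $m_+$ {\it twins} if, throughout $[0,\tau]\times J$, we have $\chi^2\ne1$, $\psi^2\ne1$, $\psi'\ne0$ and $w\ne0$, and both functions are positive with nonnegative hazard. They satisfy
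\begin{equation}\label{eq:link}
\log\frac{|1+2km_\pm|}{(1+km_\pm)^2}=a_\pm(t)+b_\pm(v),\qquad
a_\pm=\log\frac{2|\chi|}{(1\pm\chi)^2},\quad b_\pm=\log|\psi\pm1| .
\end{equation}
A local inverse of the function of $m_\pm$ on the left will be called a {\it twin link}. Replacing $(c,\psi)$ by $(-c,-\psi)$ exchanges the twins. When $c=e^{-2t_0}>0$, the two baselines are
\[
a_-=-\log\{2\sinh^2(kt+t_0)\},\qquad a_+=-\log\{2\cosh^2(kt+t_0)\}.
\]

\begin{Pro}\label{pro:exc}
(a) An admissible age shift is equivalent to a continuum of admissible functions with the same $a$ and $b$.

(b) Twins are admissible, distinct and equivalent. Their common hazard is
\begin{equation}\label{eq:twinhaz}
\lambda=k\left(\frac2w+\frac{1-\chi^2}{w^2}-1\right).
\end{equation}
No function has more than one twin.
\end{Pro}

Both propositions are proved in Supplement \ref{app:pro}.

\section{Identifiability and consistency}\label{sec:main}

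We use the following conditions.

\begin{enumerate}[label=C\arabic*]
\item\label{c:cov} ({\it covariates}) The compact support $\cX$ is the closure of its interior.
\item\label{c:cens} ({\it censoring}) Given $X$, the variables $C$ and $T$ are independent, and ${\rm pr}(C=\tau\mid X)>0$.
\item\label{c:par} ({\it parameter space}) The true mean residual life belongs to a set $\mathcal M$ of admissible functions with positive hazards, and $\mathcal M$ is compact in the norm $\|m\|_\infty+\|m_t\|_\infty$.
\end{enumerate}

Condition \ref{c:cov} says that the covariates vary continuously. Condition \ref{c:cens} ensures that the law of the data determines the hazard on $[0,\tau]\times\cX$. Condition \ref{c:par} is needed only for estimation. No lower bound is placed on $\tau>0$.

\begin{Th}\label{th:main}
Let $\cX$ be a nondegenerate compact interval. If two distinct admissible functions are equivalent, then either both are age shifts or they are twins. Consequently, the set of admissible functions equivalent to an admissible $m$ is infinite if $m$ is an age shift, has exactly two elements if $m$ has a twin, and is $\{m\}$ in every other case.
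\end{Th}

The proof is in Supplements \ref{app:first}--\ref{app:main}. The difficult case is that in which neither baseline is affine. The common hazard then satisfies two linear partial differential equations, which force $m$ to be algebraic over a field generated by functions of $t$ and functions of $v$. If $m$ had no branch point moving with $v$, it could not depend on $v$ at all. At a moving branch point, a comparison of Puiseux series leaves only the exponent $-1/2$, and this produces the square root $w$ in (\ref{eq:twin}).

\begin{Th}\label{th:multi}
Let $p\ge1$, assume Condition \ref{c:cov}, and let $m$ be admissible.

(a) If $m$ is not an age shift, it is identified unless both of the following hold: $a'$ is a nonzero multiple of $\tanh(kt+t_0)$ or $\coth(kt+t_0)$ for some $k\ne0$ and $t_0$; and $g$ agrees on some interval with a twin link, up to an affine change of its argument.

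(b) Within the class of admissible functions $g\{a(t)+\beta\trans x\}$, with $g$, $a$ and $\beta$ unknown, $m$ is identified if and only if $a'$ is not a nonzero constant.
\end{Th}

Part (b) concerns the model of Sun and Zhang (2009) with the link left unspecified. For estimation, let $(X_i,Z_i,\Delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,\Delta)$. Let $\widehat m$ maximize over $\mathcal M$ the log likelihood
\[
\sum_{i=1}^n\Big\{\Delta_i\log\lambda(Z_i,X_i)-\int_0^{Z_i}\lambda(t,X_i)\,dt\Big\},
\]
with $\lambda$ given by (\ref{eq:haz}).

\begin{Th}\label{th:cons}
Assume Conditions \ref{c:cov}--\ref{c:par}, and suppose that the true $m$ is identified, for instance by Theorem \ref{th:multi}(a). Then $\widehat m\to m$ uniformly on $[0,\tau]\times\cX$, almost surely. In particular, $\widehat m(0,x)$ is uniformly consistent for $E(T\mid X=x)$.
\end{Th}

Theorems \ref{th:multi} and \ref{th:cons} are proved in Supplement \ref{app:rest}.

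\section{Examples}\label{sec:ex}

\noindent{\bf Example 1:} The inverse of a twin link has derivative $-2k^2m/\{(1+km)(1+2km)\}$. This is not proportional to a power of $m$, so the identity, exponential and Box--Cox links are not twin links. Let $\beta\ne0$. An admissible proportional model $m_0(t)\exp(\beta\trans x)$ is therefore identified among {\it all} admissible functions, unless $\log m_0$ is affine and nonconstant. The same holds for the additive model $m_0(t)+\beta\trans x$, unless $m_0$ is affine and nonconstant. The analyst need not know which link, or which form of covariate effect, is correct.

\medskip
\noindent{\bf Example 2:} In (\ref{eq:twin}), take $k=1$, $c=1/4$, $\psi(v)=v\in[3/2,2]$ and $w>0$. Then $0<w<1-\chi$ for all $t\ge0$, so these functions are twins for every $\tau$. At $t=0$ and $v=13/8$ we have $w=1/2$, and hence
\[
m_-=2,\qquad m_+=2/3 .
\]
The two models generate the same data and use the same link, yet their life expectancies differ by a factor of three. By Theorem \ref{th:main}, no admissible model with this hazard gives a value between them.

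\section{Discussion}\label{sec:disc}

Outside two explicit families, separability alone determines life expectancy from a finite follow-up. Applied to each treatment group, the result also determines the difference in mean residual life between groups. The identifying power comes from imposing (\ref{eq:model}) on the unrestricted mean residual life, which ties together the unobserved tails at different covariate values. Proposition \ref{pro:free} shows that the data cannot confirm this assumption, although they may contradict it.

We have not obtained rates of convergence, and our argument does not cover purely discrete covariates. It would be useful to know how precision deteriorates as $\tau$ decreases or as the model approaches an age shift.

\section*{Supplement}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

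Throughout, $R=1/m$, so that (\ref{eq:haz}) reads $\lambda=R-R_t/R$.

\subsection{Proofs of Propositions \ref{pro:free} and \ref{pro:exc}}\label{app:pro}

For Proposition \ref{pro:free}, the equation $m_t=\lambda m-1$ is linear, and its homogeneous solutions are $f(x)/S(t,x)$. Given a positive solution $\wt m$, use the hazard $\lambda$ up to $\tau$ and the constant hazard $1/\wt m(\tau,x)$ afterwards. The resulting mean residual life solves the same equation on $[0,\tau]$ and equals $\wt m$ at $\tau$. It therefore equals $\wt m$ on $[0,\tau]$.

For Proposition \ref{pro:exc}(a), take $a(t)=t$ and put $\ell=(g'+1)/g$. The link $g+\epsilon\exp(\int\ell)$ gives the same hazard $\ell\{t+b(x)\}$. For small $|\epsilon|$ it is positive and has a nonvanishing derivative on a compact interval containing the values of $t+b(x)$.

For part (b), put $U_\pm=1/m_\pm+k=k(1\pm\chi)/w$. Since $w^2=(1\pm\chi)^2-2(\psi\pm1)\chi$,
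\begin{equation}\label{eq:sep}
1-\frac{k^2}{U_\pm^2}=\frac{2\chi}{(1\pm\chi)^2}\,(\psi\pm1).
\end{equation}
This gives (\ref{eq:link}). The function $U_\pm$ avoids $0$ and $\pm k$, and $U\mapsto\log|1-k^2/U^2|$ has a nonvanishing derivative on any interval avoiding these points. Hence $m_\pm$ is admissible. The logarithmic derivative of (\ref{eq:sep}) in $t$ gives
\begin{equation}\label{eq:U}
k\,\partial_tU_\pm=-U_\mp(U_\pm^2-k^2).
\end{equation}
The hazard of $m_\pm$ is therefore $U_++U_--k+U_+U_-/k$. This is the same for both signs and equals (\ref{eq:twinhaz}). The twins differ because $\chi\ne0$.

Finally, let $m$ be either twin, and let $h(t)=U_\mp/U_\pm$ be the corresponding ratio. Then (\ref{eq:U}) reads $kR_t=-hR(R+k)(R+2k)$. For fixed $t$, the values of $R$ fill an interval, so $m$ determines the cubic polynomial that expresses $R_t$ through $R$. Its roots determine $k$, and its leading coefficient then determines $h(t)$. These determine the other twin. \qed

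\subsection{Basic identities and a first lemma}\label{app:first}

Let $m$ and $\wt m$ be equivalent admissible functions of $(t,v)$, and mark the objects belonging to $\wt m$ with a tilde. Reparametrize $v$ so that $b(v)=v$. Put $\alpha=a'$, $\wt\alpha=\wt a'$ and $\sigma=\wt b'/b'$, and define
\[
P=-\frac{R_v}{R},\qquad \wt P=-\frac{\wt R_v}{\sigma\wt R},\qquad
D=\partial_t-\alpha\partial_v,\qquad \wt D=\partial_t-\frac{\wt\alpha}{\sigma}\partial_v .
\]
The model and the equality of hazards give
\begin{equation}\label{eq:basic}
DR=0,\qquad \wt D\wt R=0,\qquad \lambda=R-R_t/R=\wt R-\wt R_t/\wt R .
\end{equation}
Since $D$ commutes with $\partial_v$, and $\wt D$ with $\sigma^{-1}\partial_v$, we have $DP=\wt D\wt P=0$. Hence
\begin{equation}\label{eq:inv}
\lambda=R+\alpha P=\wt R+\wt\alpha\wt P,\qquad D\lambda=\alpha_tP,\qquad \wt D\lambda=\wt\alpha_t\wt P .
\end{equation}
The two models play symmetric roles, with $\sigma^{-1}\partial_v$ in place of $\partial_v$.

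\begin{Lem}\label{lem:mixed}
There is no time interval on which $\wt\alpha$ is constant and $\alpha_t\ne0$.
\end{Lem}

\noindent Proof: Suppose there is one. Use $s=\alpha(t)$ and $u=a(t)+v$ as local coordinates, and write $\alpha_t=H(s)$. The functions $R$ and $P$ depend only on $u$, do not vanish, and satisfy $R'=-PR$. Thus
\[
\lambda=R+sP,\qquad \lambda_t=PH-sPR+s^2P' .
\]
Because $\wt\alpha$ is constant, $\lambda$ and $\lambda_t$ are both functions of $\wt a+\wt b$. Their Jacobian with respect to $(s,u)$ therefore vanishes. With $L=P'/P$, this says
\begin{equation}\label{eq:H}
L(sH'-H)-RH'=s^2(L'-L^2)+sR(P+2L)-R^2 .
\end{equation}
Divide by $R$ and differentiate in $u$. Then $(L/R)'(sH'-H)$ is a polynomial in $s$ of degree at most two, with constant term $-R'\ne0$. So $sH'-H$ is a polynomial of degree at most two. By (\ref{eq:H}), $H'$ is also a polynomial, and it follows that $H=H_0+H_1s+H_2s^2$.

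The coefficients of $1$ and $s$ in (\ref{eq:H}) give
\[
H_0L=R(R-H_1),\qquad P+2L=-2H_2 .
\]
Differentiating the second identity gives $PL=-2L'$. Multiply by $H_0$ and use the first identity to obtain $PR(R-H_1)=2PR(2R-H_1)$. Thus $R$ is constant, a contradiction. \qed

\subsection{Three algebraic lemmas}\label{app:alg}

In this subsection and the next, $F$ is an algebraically closed field with commuting derivations $\partial_t$ and $\partial_v$, whose common constants are $\CC$. It contains elements $\alpha,\wt\alpha,\sigma,R,\wt R$ that satisfy (\ref{eq:basic}), and
\begin{equation}\label{eq:hyp}
\alpha_v=\wt\alpha_v=\sigma_t=0,\qquad
\alpha_t,\ \wt\alpha_t,\ \sigma,\ R_v,\ \wt R_v,\ R-\wt R\ \mbox{ are all nonzero}.
\end{equation}
Then (\ref{eq:inv}) also holds. Put $\rho=\wt\alpha/\alpha$.

Let $K_1$ be the algebraic closure in $F$ of the field generated over $\CC$ by $\alpha$, $\wt\alpha$ and their derivatives. Define $K_2$ in the same way from $\sigma$. These fields play the roles of functions of $t$ and functions of $v$. Let $K$ be their compositum and let $\cO=K_1\otimes_\CC K_2$.

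No nonzero proper ideal of $\cO$ is stable under $\partial_t$. To see this, take a nonzero element $\sum f_j\otimes g_j$ of a stable ideal with as few terms as possible, scaled so that $f_1=1$. Its derivative has fewer terms and so is zero. The $g_j$ are linearly independent, so every $f_j$ lies in $\CC$, and the element is a unit. The same holds for $\partial_v$. In particular, $\cO$ embeds in $F$, with fraction field $K$.

The first lemma rests on the principle that a function and its logarithmic derivative can both satisfy linear differential equations only if the latter is algebraic; see Singer (1986). We include a direct proof of the case needed.

\begin{Lem}\label{lem:alg}
We have $\rho\ne\sigma$, and $R$ and $\wt R$ are algebraic over $K$.
\end{Lem}

\noindent Proof: If $\rho=\sigma$, then $\rho$ is constant and $D=\wt D$. By (\ref{eq:inv}), $P=\rho\wt P$ and so $R=\wt R$, contrary to (\ref{eq:hyp}). Thus $D$ and $\wt D$ span $K\partial_t+K\partial_v$, which contains their commutator. By (\ref{eq:inv}), $D^2\lambda\in KD\lambda$ and $\wt D^2\lambda\in K\wt D\lambda$. It follows that
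\[
W={\rm span}_K\{1,\ \lambda,\ D\lambda,\ \wt D\lambda,\ D\wt D\lambda\}
\]
is stable under $D$ and $\wt D$, and hence under $\partial_t$. It contains $R=\lambda-\alpha D\lambda/\alpha_t$ and $R_t/R=R-\lambda$.

Fix a nonzero $f\in W$, and let $B$ be the integral closure of $K[W/f]$ in its fraction field $K(W)$. The ring $K[W/f]$ is stable under $\partial_t$. So is $B$, because a derivation of a Noetherian domain containing $\mathbb Q$ preserves its integral closure (Seidenberg, 1966).

Consider the localization of $B$ at a prime of height one, with uniformizer $\pi$. If $1/f$ is a unit there, then this local ring contains $W$, and hence $R_t/R$. Otherwise $1/f$ is a unit times a positive power of $\pi$. Since $f_t/f\in B$, the local ring then contains $\pi_t/\pi$, and hence every logarithmic derivative. As $B$ is normal and Noetherian, we conclude that $R_t/R\in B$.

Any valuation ring of $K(W)$ containing $K$ contains one of these rings $B$: take $f$ of least value in a basis of $W$. So $R_t/R$ lies in all such valuation rings, and is algebraic over $K$. Likewise $\wt R_t/\wt R$ is algebraic. Their difference $\delta=R-\wt R$ is algebraic and nonzero, and (\ref{eq:basic}) gives
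\begin{equation}\label{eq:delta}
\delta_t/\delta=R+\wt R_t/\wt R .
\end{equation}
Hence $R$ is algebraic, and so is $\wt R$. \qed

\medskip
Put $y=\delta/\wt R$. By (\ref{eq:delta}), $R=y_t/y$, and $\wt R=R/(1+y)$. Thus $K(y)=K(R,\wt R)$ is a finite extension of $K$, stable under both derivations.

An {\it expansion} is an embedding of $K(y)$ into the field of Puiseux series in a variable $\xi$ over an algebraically closed field $\kappa\supset K_1$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item It fixes $K_1$ and maps $K_2$ into $\kappa[[\xi]]$. The field $\kappa$ is algebraic over the field generated by $K_1$ and the constant terms of elements of $K_2$.
\item The derivations become $\partial_v=d/d\xi$ and $\partial_t=\partial_0+\gamma\,d/d\xi$. Here $\partial_0$ is a derivation of $\kappa$ acting on coefficients, and $\gamma\in\kappa$ is nonzero.
\end{enumerate}
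Call an irreducible hypersurface in a product of two varieties {\it moving} if it projects densely to both factors.

\begin{Lem}\label{lem:exp}
Let $V_1$ and $V_2$ be smooth varieties with $\CC(V_i)\subset K_i$, and let $Y\subset V_1\times V_2$ be a moving hypersurface with local equation $\pi$. Let $\mathfrak p$ be a prime of $\cO$ minimal over the ideal of $Y$. Then $\cO_{\mathfrak p}$ is a discrete valuation ring with uniformizer $\pi$. Every extension of its valuation to $K(y)$ is the order in $\xi$ of some expansion.
\end{Lem}

\noindent Proof: As $Y$ is moving, it defines a proper prime ideal of $\CC(V_1)\otimes\CC(V_2)$. Field extensions in characteristic zero are faithfully flat and preserve reducedness. The ring $\cO_{\mathfrak p}$ is thus a union, over finitely generated subfields of $K_1$ and $K_2$, of Noetherian local domains with maximal ideal $(\pi)$. It is therefore a discrete valuation ring with uniformizer $\pi$.

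Both derivations preserve $\cO_{\mathfrak p}$ and neither preserves $\mathfrak p$, so $\pi_t$ and $\pi_v$ are units. Let a bar denote reduction to the residue field $\kappa_0$. The Taylor map
\[
f\longmapsto\sum_{j\ge0}\overline{\partial_v^jf}\;\xi^j/j!
\]
sends $\pi$ to a series of order one. It identifies the completion of $\cO_{\mathfrak p}$ with $\kappa_0[[\xi]]$, and $\partial_v$ with $d/d\xi$. The derivation $\partial_t$ extends continuously and commutes with $d/d\xi$. Hence it preserves $\kappa_0$, and $\gamma=\partial_t\xi$ lies in $\kappa_0$. Moreover $\gamma\ne0$, since $\pi_t$ is a unit.

Take $\kappa$ to be the algebraic closure of $\kappa_0$. The field of Puiseux series over $\kappa$ is algebraically closed, so every extension of the valuation arises from an embedding into it. The embedding respects the derivations, since these extend uniquely to algebraic extensions. \qed

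\begin{Lem}\label{lem:prod}
If every expansion maps $y$ to a unit of $\kappa[[\xi]]$, then $y=f_1f_2$ with $f_i\in K_i$.
\end{Lem}

\noindent Proof: We use three standard results. A finite cover of a smooth complex variety by a normal variety is \'etale if it is unramified in codimension one, and every finite topological cover of a complex variety is algebraic (Grothendieck, 1971, X.3.1 and XII.5.1). A regular function without zeros on a product of irreducible varieties is a product of functions on the factors (Rosenlicht, 1961).

Choose $V_1$ and $V_2$ so that the minimal polynomial of $y$ over $K$ has coefficients in $\CC(V_1\times V_2)$. Let $V$ be the normalization of $V_1\times V_2$ in $\CC(V_1\times V_2)(y)$. By Lemma \ref{lem:exp} and the hypothesis, over every moving hypersurface $V$ is unramified and $y$ has no zero or pole. Every other hypersurface has the form $Y_1\times V_2$ or $V_1\times Y_2$. After shrinking the factors, $V$ is therefore a finite \'etale cover on which $y$ is a unit.

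A subgroup of finite index in $\pi_1(V_1)\times\pi_1(V_2)$ contains a product of subgroups of finite index. So $V$ is covered by a product $V_1'\times V_2'$ of finite covers of the factors, and there $y$ factorizes. The fields $\CC(V_i')$ embed in $K_i$ over $\CC(V_i)$. The minimal polynomial of $y$ thus has a root $f_1f_2\in K$, and this root must be $y$. \qed

\subsection{Classification at a branch point}\label{app:branch}

\begin{Lem}\label{lem:class}
Under (\ref{eq:basic}) and (\ref{eq:hyp}), there is a nonzero $k\in\CC$ such that $h=(\wt R+k)/(R+k)$ satisfies
\begin{equation}\label{eq:system}
h_v=0,\qquad h_t=k(1-h^2)\ne0,\qquad kR_t=-hR(R+k)(R+2k).
\end{equation}
\end{Lem}

\noindent Proof: {\it Step 1: singularities are shared.} Fix an expansion. Call a series regular if it lies in $\kappa[[\xi]]$, and call an element of $\kappa$ constant if $\partial_0$ annihilates it. We have $D=\partial_0+(\gamma-\alpha)d/d\xi$.

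Suppose $Df=0$ and $f=\sum f_\theta\xi^\theta$ is not regular. Let $\theta$ be its least exponent outside $\{0,1,2,\dots\}$. The coefficient of $\xi^{\theta-1}$ in $Df$ is $(\gamma-\alpha)\theta f_\theta$, so $\gamma=\alpha$. Then every element annihilated by $D$ has constant coefficients.

Hence, if $R$ or $P$ is not regular, both have constant coefficients. Since $\alpha$ is not constant, no term can then cancel in $\lambda=R+\alpha P$. The same argument applies to $\wt R$ and $\wt P$ in the variable $\eta=\int_0^\xi\sigma\,d\xi$. Indeed, $\sigma^{-1}\partial_v=d/d\eta$ and $\partial_t\eta=\gamma\,\sigma|_{\xi=0}$.

There are thus two kinds of expansion. If $\lambda$ is regular, so are $R,P,\wt R,\wt P$. In that case $R$ and $\wt R$ are units, since a zero would give $P$ or $\wt P$ a pole. If $\lambda$ is not regular, then $R$ and $P$ have constant coefficients in $\xi$, while $\wt R$ and $\wt P$ have constant coefficients in $\eta$. Also $\gamma=\alpha$ and $\gamma\,\sigma|_{\xi=0}=\wt\alpha$. Using $\sigma_t=0$ and writing $\varphi=\rho_t/\alpha$, we find in this second case that
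\begin{equation}\label{eq:diag}
\sigma=\rho-\varphi\xi+\cdots,\qquad \eta=\rho\xi-\varphi\xi^2/2+\cdots .
\end{equation}
Here $\varphi\ne0$. Otherwise $\sigma-\rho$ would be an element of $K_2$ with zero constant term, hence zero, contrary to Lemma \ref{lem:alg}.

\medskip\noindent
{\it Step 2: a branch point exists.} If $y$ had order $\nu\ne0$ in an expansion, then $R=y_t/y$ would begin with $\nu\gamma/\xi$. By Step 1, $\nu\alpha$ would be constant, which is false. So $y$ always has order zero.

If $y$ also had only integer exponents in every expansion, Lemma \ref{lem:prod} would give $R=y_t/y\in K_1$, contrary to $R_v\ne0$. We may therefore fix an expansion in which $y$ has a noninteger exponent. Then $R$ or $\wt R$ has one. By Step 1, so does $\lambda$, and hence so do both $R$ and $\wt R$.

\medskip\noindent
{\it Step 3: reduction to a curve.} Denote the coefficients of $R,P$ in $\xi$ by $r_\theta,p_\theta$, and those of $\wt R,\wt P$ in $\eta$ by $\wt r_\theta,\wt p_\theta$. Let $q$ be a common denominator of the exponents, and let $\theta$ be the least noninteger exponent of $\lambda$. By (\ref{eq:inv}) and (\ref{eq:diag}), comparison of the terms $\xi^\theta$ and $\xi^{\theta+1}$ gives
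\begin{align*}
\lambda_\theta=r_\theta+\alpha p_\theta&=\rho^\theta(\wt r_\theta+\alpha\rho\,\wt p_\theta)\ne0,\\
r_{\theta+1}+\alpha p_{\theta+1}&=\rho^{\theta+1}(\wt r_{\theta+1}+\alpha\rho\,\wt p_{\theta+1})-\theta\lambda_\theta\varphi/(2\rho).
\end{align*}
As $\rho$ is transcendental over the constants, $p_\theta-\wt p_\theta\rho^{\theta+1}\ne0$; otherwise all four coefficients in the first line would vanish. The first line therefore expresses $\alpha$, and the second expresses $\varphi$, as a rational function of $\rho^{1/q}$ with constant coefficients. By the Wronskian criterion, elements of $K_1$ that are linearly dependent over the constants of $\kappa$ are dependent over $\CC$. Hence $\alpha,\varphi\in\CC(\rho^{1/q})$.

It follows that $K_1$ is algebraic over $\CC(\rho)$, and that $\CC(\rho,\varphi)=\CC(z)$ with $z^N=\rho$ for some divisor $N$ of $q$. By (\ref{eq:diag}), evaluation at $\xi=0$ maps $\CC(\sigma,\sigma_v)$ isomorphically onto $\CC(z)$, sending $(\sigma,-\sigma_v)$ to $(\rho,\varphi)$. Let $z'$ be the preimage of $z$. Then $K_2$ is algebraic over $\CC(z')$. So $\kappa=K_1$, and all the constant coefficients above are complex numbers.

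We can now regard $R$ and $\wt R$ as algebraic functions of $(z,z')\in\mathbb P^1\times\mathbb P^1$. With $\omega=d\rho/\varphi$, they have branches near the diagonal given by Puiseux series with complex coefficients in, respectively,
\[
\xi=\int_{z'}^z\omega,\qquad \eta=\int_{z'}^z\rho\,\omega .
\]
These series converge, since for a fixed generic $z$ they solve polynomial equations with convergent coefficients.

Consider any moving curve along which $R$ or $\wt R$ has a zero, a pole or a branch point. Since $\cO$ is integral over $\CC(z)\otimes\CC(z')$, Lemma \ref{lem:exp} realizes every branch along this curve as an expansion. By Step 1, (\ref{eq:diag}) holds in one of them, and so $z=z'$ on the curve. Thus {\it the diagonal is the only such moving curve}.

\medskip\noindent
{\it Step 4: the form $\omega$.} Suppose $\omega$ vanished at a point $z_0$. In a suitable local coordinate $\zeta$ we would have $\xi=\zeta^j-\zeta'^j$ near $(z_0,z_0)$, with $j\ge2$. By analytic continuation along the diagonal, the series in $\xi$ still represents a branch of $R$ there. It has a noninteger exponent, so it also branches along $\zeta'=e^{2\pi i/j}\zeta$. This contradicts Step 3. Thus $\omega$ has no zeros, and by the same argument for $\wt R$, neither does $z^N\omega$.

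Consequently $\omega=dz/\Pi(z)$ for a polynomial $\Pi$ of degree at most two that is divisible by $z^N$. In particular, $N\le2$.

If $N=2$, then $\xi$ is a multiple of $1/z-1/z'$ and $\eta$ is a multiple of $z-z'$. Thus $R$ is an algebraic function of $\xi$. Each finite nonzero level of $\xi$ is a moving curve other than the diagonal, so this function has no zeros, poles or branch points in $\CC\setminus\{0\}$. It is therefore a multiple of a power of $\xi$, and the power is not an integer. The same holds for $\wt R$ and $\eta$. In the identity $R-\wt R=R_t/R-\wt R_t/\wt R$, the left side then has no integer exponent and the right side has only integer exponents. So $R=\wt R$, a contradiction.

Hence $N=1$, and for some complex $(c_0,c_1)\ne(0,0)$,
\begin{equation}\label{eq:ric}
\rho_t=\alpha\rho(c_0+c_1\rho),\qquad \sigma_v=-\sigma(c_0+c_1\sigma).
\end{equation}

\medskip\noindent
{\it Step 5: there is one noninteger exponent.} Put
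\[
\wt\eps=\frac{\rho-\sigma}{c_0+c_1\sigma},\qquad \eps=\wt\eps/\rho .
\]
Both vanish at $\xi=0$. By (\ref{eq:ric}), $d\eps/d\xi=1-c_0\eps$ and $d\wt\eps/d\eta=1+c_1\wt\eps$. So $R$ and $P$ have complex coefficients as series in $\eps$, and $\wt R$ and $\wt P$ as series in $\wt\eps$. From now on $r_\theta,p_\theta,\wt r_\theta,\wt p_\theta$ denote these new coefficients. The definitions of $P$ and $\wt P$ become
\begin{equation}\label{eq:nl}
PR=-(1-c_0\eps)\frac{dR}{d\eps},\qquad \wt P\wt R=-(1+c_1\wt\eps)\frac{d\wt R}{d\wt\eps}.
\end{equation}
Since $\wt\eps=\rho\eps$, equation (\ref{eq:inv}) now gives, for every $\theta$,
\begin{equation}\label{eq:coef}
\alpha\,(p_\theta-\wt p_\theta\rho^{\theta+1})=\wt r_\theta\rho^\theta-r_\theta .
\end{equation}

Call a noninteger $\theta$ active if one of its four coefficients is nonzero. Both sides of (\ref{eq:coef}) are then nonzero. An active exponent exists by Step 2. It follows that $\alpha\notin\CC(\rho)$. Otherwise (\ref{eq:coef}) would force $r_\theta+\alpha p_\theta=\wt r_\theta+\wt\alpha\wt p_\theta=0$, and all four coefficients would vanish. For integer $\theta$, both sides of (\ref{eq:coef}) must therefore be zero. The only coefficients with integer index that can survive are
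\[
r_0=\wt r_0,\qquad p_{-1}=\wt p_{-1}.
\]

Suppose $\theta<\vartheta$ are both active. Then
\[
(\wt r_\vartheta\rho^\vartheta-r_\vartheta)(p_\theta-\wt p_\theta\rho^{\theta+1})
=(\wt r_\theta\rho^\theta-r_\theta)(p_\vartheta-\wt p_\vartheta\rho^{\vartheta+1}).
\]
The powers $\rho^\theta$ and $\rho^{\vartheta+1}$ each occur only once, so $\wt r_\theta p_\vartheta=r_\theta\wt p_\vartheta=0$. Hence either $\wt r_\theta=\wt p_\vartheta=0$ or $r_\theta=p_\vartheta=0$. In both cases the right side is a monomial, and so are the two factors on the left. Compare exponents, and recall that neither $\alpha$ nor $\alpha\rho$ is constant. We obtain $\theta+\vartheta=-1$, with $r_\vartheta=p_\theta=0$ in the first case and $\wt r_\vartheta=\wt p_\theta=0$ in the second.

As any two active exponents sum to $-1$, there is no third. For some $\mu\in\{\theta,\vartheta\}$, necessarily different from $-1/2$, we thus have
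\[
R=r_0+r_\mu\eps^\mu,\qquad P=p_{-1}\eps^{-1}+p_{-1-\mu}\eps^{-1-\mu},\qquad r_\mu p_{-1-\mu}\ne0 .
\]
In (\ref{eq:nl}), the coefficient of $\eps^{-1-\mu}$ gives $r_0=0$. The coefficient of $\eps^{-1}$ then gives $r_\mu p_{-1-\mu}=0$, a contradiction.

\medskip\noindent
{\it Step 6: the exponent is $-1/2$.} Let $\theta$ be the only active exponent, and drop it from the subscripts. Then $R=r_0+r\eps^\theta$ and $P=p_{-1}\eps^{-1}+p\eps^\theta$, and similarly with tildes. Since $R$ and $\wt R$ are not constant, $r\wt r\ne0$. Substitution in (\ref{eq:nl}) gives $p_{-1}=-\theta$ and
\[
pr_0=c_0\theta r,\qquad \wt pr_0=-c_1\theta\wt r,\qquad
pr\,\eps^{2\theta+1}=\theta r_0=\wt p\,\wt r\,\wt\eps^{\,2\theta+1}.
\]
Because $(c_0,c_1)\ne(0,0)$, we have $r_0\ne0$, and hence $\theta=-1/2$. With $k=-r_0$,
\[
pr=\wt p\,\wt r=k/2,\qquad c_0=k^2/r^2,\qquad c_1=-k^2/\wt r^{\,2}.
\]
Now $h=\wt r\rho^{-1/2}/r$ is a nonconstant element of $K_1$. Equation (\ref{eq:coef}) gives $\alpha=2r^2h/k$, and (\ref{eq:ric}) gives
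\[
h_t=-\tfrac12h\alpha(c_0+c_1\rho)=k(1-h^2).
\]
Finally, $P=(R+k)(R+2k)/(2r^2)$. So $R_t=-\alpha PR$ is the last equation in (\ref{eq:system}). \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Let $m\ne\wt m$ be admissible and equivalent on $[0,\tau]\times J$.

Suppose first that $\alpha$ and $\wt\alpha$ are both constant. If $\alpha=0$, then $\lambda=R$ satisfies $\lambda_t=0$ and $\lambda_v\ne0$. The equation $\wt D\lambda=0$ then gives $\wt\alpha=0$, and so $\wt R=\lambda=R$. This is excluded, and by symmetry so is $\wt\alpha=0$. Both functions are therefore age shifts.

In the remaining case, Lemma \ref{lem:mixed} and its symmetric version give a time interval on which $\alpha_t\wt\alpha_t\ne0$. By Proposition \ref{pro:free}, there is an interval of $v$ on which $R\ne\wt R$ for every $t$. So (\ref{eq:hyp}) holds pointwise on an open rectangle.

\medskip\noindent
{\it Passage to a field.} For each open subrectangle, consider the differential polynomials over $\CC$ that vanish identically there at $(\alpha,\wt\alpha,\sigma,R,\wt R)$. They form a radical differential ideal. In finitely many differential indeterminates over $\CC$, such ideals satisfy the ascending chain condition (the Ritt--Raudenbush theorem; Kolchin, 1973, Chapter III). Choose a subrectangle whose ideal is maximal among these.

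In the ring generated over $\CC$ by the five functions and their derivatives on this subrectangle, an element that vanishes on a nonempty open set vanishes identically. The ring is therefore a domain. A quotient of its elements with both derivatives zero is constant on some open set, and hence belongs to $\CC$. The algebraic closure of its fraction field is thus a field $F$ as in Supplement \ref{app:alg}. By Lemma \ref{lem:class}, after shrinking the rectangle, (\ref{eq:system}) holds pointwise for some nonzero complex $k$.

\medskip\noindent
{\it Local form.} The identity $\wt R_v=hR_v$ shows that $h$ is real. Then $\wt R-hR=k(h-1)$ shows that $k$ is real. The function $\chi=(h-1)/(h+1)$ satisfies $\chi_t=-2k\chi$, so $\chi=ce^{-2kt}$ with $c\ne0$.

Put $U=R+k$. By (\ref{eq:system}), both $1-k^2/U^2$ and $\chi/(1-\chi)^2$ solve $f_t=-2khf$. Their ratio is therefore a function of $v$, which we write as $2\{\psi(v)-1\}$. With $w=k(1-\chi)/U$, this gives
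\[
w^2=1-2\psi\chi+\chi^2,\qquad m=m_-,\qquad \wt m=m_+ .
\]
Since $m_v\ne0$, we have $\psi'\ne0$. After shrinking again, these formulas hold on an open rectangle $I_0\times J_0$ on which $\chi^2\ne1$, $\psi^2\ne1$ and $w\ne0$. Call such a rectangle good, with $k$ and $c$ now fixed.

\medskip\noindent
{\it Extension to the whole domain.} The ratio $m_t/m_v$ equals $a'/b'$. After affine changes in the arguments of the links, we may therefore assume that
\[
(a,b,\wt a,\wt b)=(a_-,b_-,a_+,b_+)
\]
on $I_0\times J_0$, and then this holds on every larger good rectangle. The link $g$ is a twin link on the open interval $a(I_0)+b(J_0)$, and similarly for $\wt g$. Because $a,\wt a,b,\wt b$ and $R$ are bounded, the formulas and the three inequalities persist on the closure of a good rectangle.

We first note a uniqueness property. Eliminating $\lambda_v$ from (\ref{eq:inv}) gives, for each fixed $v$, the system
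\begin{gather*}
R_t=R(R-\lambda),\qquad \wt R_t=\wt R(\wt R-\lambda),\\
(\rho-\sigma)\lambda_t=\rho\frac{\alpha_t}{\alpha}(\lambda-R)-\sigma\frac{\wt\alpha_t}{\wt\alpha}(\lambda-\wt R).
\end{gather*}
For the functions (\ref{eq:twin}), $\alpha\wt\alpha=4k^2$, $\sigma=(\psi-1)/(\psi+1)$ and
\[
\rho-\sigma=\frac{2w^2}{(1+\chi)^2(\psi+1)}.
\]
So the system is nonsingular as long as $w\ne0$. Suppose that $(a,\wt a)=(a_-,a_+)$ on an open interval $I_1$, and that $I'\times J'$ is good for some $I'\subset I_1$. By uniqueness of solutions, the formulas extend in $t$ until $w$ reaches zero. This cannot happen in $I_1$, since $R$ is bounded. Hence
\begin{equation}\label{eq:good}
I_1\times J'\ \mbox{ is good}.
\end{equation}

Now let $t_1\in(0,\tau)$ be an endpoint of $I_0$, and fix distinct $v_1,v_2\in J_0$. For $t$ near $t_1$, the points $a(t)+b(v_i)$ and $\wt a(t)+\wt b(v_i)$ lie in the intervals on which the links are twin links. There $P=-U(U+k)/(2k^2)$, and similarly for $\wt P$. The two equations
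\[
a'P-\wt a'\wt P=\wt R-R\qquad\mbox{at } v=v_1,v_2
\]
form a system of differential equations for $(a,\wt a)$. It is nonsingular at $t_1$. Indeed, $P/\wt P=(U+k)/\{h(hU+k)\}$ is injective in $U$ because $h\ne1$, and $U$ is strictly monotone in $v$. The pair $(a_-,a_+)$ solves the same system, so it equals $(a,\wt a)$ near $t_1$. By (\ref{eq:good}), the good rectangle extends past $t_1$. We may thus take $I_0=(0,\tau)$.

Next let $v_0$ be an endpoint of $J_0$ interior to $J$, and let $I'$ be an open interval with closure in $(0,\tau)$. For $t\in I'$ and $v$ near $v_0$, the arguments of the links again lie in the intervals on which they are twin links, because $a$ and $\wt a$ are strictly monotone. There $m=m_-$ for a smooth function $\psi_1(v)$, and $\wt m=m_+$ for a smooth function $\psi_2(v)$. Both continue $\psi$ and avoid $\pm1$.

As an algebraic function of $\chi$, the hazard (\ref{eq:twinhaz}) has its poles at the roots of $1-2\psi\chi+\chi^2$. It therefore determines $\psi$, and equality of the hazards gives $\psi_1=\psi_2$. By (\ref{eq:good}), the good rectangle extends past $v_0$.

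The whole interior of $[0,\tau]\times J$ is thus good, so $m$ and $\wt m$ are twins. Since a twin is not an age shift, the last assertion of the theorem follows from Proposition \ref{pro:exc}. \qed

\subsection{Proofs of Theorems \ref{th:multi} and \ref{th:cons}}\label{app:rest}

Let $\wt m\ne m$ be admissible and equivalent to $m$. By Condition \ref{c:cov}, they differ at an interior point $x_0$ of $\cX$. Choose a short segment through $x_0$ along which both $b$ and $\wt b$ have nonzero derivative, and apply Theorem \ref{th:main} on this segment. Either $a'$ is a nonzero constant, or the two restrictions are twins. In the second case, (\ref{eq:link}) gives both properties in Theorem \ref{th:multi}(a).

For twins, $\wt b'/b'$ is a multiple of $\{(\psi-1)/(\psi+1)\}^{\pm1}$, which is not constant. So $b$ and $\wt b$ cannot both be linear. Together with Proposition \ref{pro:exc}(a), this proves Theorem \ref{th:multi}(b).

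For Theorem \ref{th:cons}, Condition \ref{c:par} makes the log likelihood of one observation bounded and continuous in $m$, uniformly in the observation. Its sample average therefore converges almost surely, uniformly on $\mathcal M$. If $\lambda_0$ is the true hazard, the limit at the truth exceeds the limit at a candidate with hazard $\lambda$ by
\[
E\int_0^\tau I(Z\ge t)\Big(\lambda-\lambda_0-\lambda_0\log\frac{\lambda}{\lambda_0}\Big)(t,X)\,dt\ \ge0 .
\]
By Condition \ref{c:cens} and continuity, equality holds only if $\lambda=\lambda_0$ on $[0,\tau]\times\cX$. As the truth is identified, it is the unique maximizer of a continuous function on the compact set $\mathcal M$. The uniform convergence then gives $\widehat m\to m$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chen, Y. Q. (2007). Additive expectancy regression. {\it J. Amer. Statist. Assoc.} 102, 153--166.
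\item Chen, Y. Q. and Cheng, S. (2005). Semiparametric regression analysis of mean residual life with censored survival data. {\it Biometrika} 92, 19--29.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. {\it Rev. Econ. Stud.} 49, 403--409.
\item Grothendieck, A. (1971). {\it Rev\^etements \'etales et groupe fondamental (SGA 1)}. Lecture Notes in Mathematics 224, Springer.
\item Hall, W. J. and Wellner, J. A. (1981). Mean residual life. In {\it Statistics and Related Topics}, North-Holland, 169--184.
\item Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. {\it Econometrica} 69, 499--513.
\item Kolchin, E. R. (1973). {\it Differential Algebra and Algebraic Groups}. Academic Press.
\item Maguluri, G. and Zhang, C.-H. (1994). Estimation in the mean residual life regression model. {\it J. R. Stat. Soc. B} 56, 477--489.
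\item Mansourvar, Z., Martinussen, T. and Scheike, T. H. (2015). Semiparametric regression for restricted mean residual life under right censoring. {\it J. Appl. Stat.} 42, 2597--2613.
\item Oakes, D. and Dasu, T. (1990). A note on residual life. {\it Biometrika} 77, 409--410.
\item Rosenlicht, M. (1961). Toroidal algebraic groups. {\it Proc. Amer. Math. Soc.} 12, 984--988.
\item Seidenberg, A. (1966). Derivations and integral closure. {\it Pacific J. Math.} 16, 167--173.
\item Singer, M. F. (1986). Algebraic relations among solutions of linear differential equations. {\it Trans. Amer. Math. Soc.} 295, 753--763.
\item Sun, L. and Zhang, Z. (2009). A class of transformed mean residual life models with censored survival data. {\it J. Amer. Statist. Assoc.} 104, 803--815.
\item Zhao, G., Ma, Y., Lin, H. and Li, Y. (2020). Semiparametric regression of mean residual life with censoring and covariate dimension reduction. arXiv:2011.04067.
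\item Zhao, G., Ma, Y., Lin, H. and Li, Y. (2023). Evaluation of transplant benefits with the U.S. Scientific Registry of Transplant Recipients by semiparametric regression of mean residual life. arXiv:2310.10048.
\end{list}

\end{document}
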